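# Optimal Sparse Features for PCA-Like Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-$k$ PCA regression fits targets with $k$ eigenfeatures, each of which mixes all the columns of the data matrix $X$. Boutsidis, Drineas and Magdon-Ismail built $k$ features from only $r$ columns. Their deterministic bound on the additional error is never below $\Delta\|Y\|_2$, where $\Delta=\|X-X_k\|_F/\sigma_k(X)$ and $Y$ holds the targets. We determine the smallest possible additional error, up to an absolute constant, for every $k$, every $r>k$, every $\Delta$ and every number of targets. A greedy deterministic algorithm attains it with one set of features, computed from $X$ alone. For a single target $\mathbf y$ the additional error is at most $\Delta\|\mathbf y\|_2/(\sqrt r-\sqrt k)$, and the leading constant cannot be lowered. We also determine the optimal error when the columns may depend on the targets, up to a constant in general and exactly for one target.

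## 1 Introduction

In least-squares regression we are given a data matrix $X\in\mathbb R^{n\times d}$ and $\omega$ targets, the columns of $Y\in\mathbb R^{n\times\omega}$. We look for weights $W$ that make $\|Y-XW\|_F$ small. Small singular values of $X$ make the solution sensitive to noise, and a standard remedy is to regress on the $k$ leading principal components only. These components generally involve all $d$ measured variables. Following Boutsidis, Drineas and Magdon-Ismail [1], we ask how much accuracy is lost if the $k$ features may involve only $r$ variables.

**Basic notation.** $A^+$ is the pseudo-inverse of $A$, and $P_A=AA^+$ is the orthogonal projector onto its column span. Singular values $\sigma_i(A)$ are in decreasing order. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral or Euclidean norm, and $\langle A,B\rangle=\operatorname{tr}(A^{\mathsf T}B)$. The standard basis vectors are $\mathbf e_j$. Running times count exact arithmetic operations.

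**Top-$k$ PCA Regression.** Let $1\le k\le\operatorname{rank}(X)$, and let $X_k=U_k\Sigma_kV_k^{\mathsf T}$ be the truncated SVD. The dense features are $F_k=XV_k=U_k\Sigma_k$, and the regression weights are $W_k^*=X_k^+Y$. The fit and the residual are
$$Y^{\parallel}=XW_k^*=U_kU_k^{\mathsf T}Y,\qquad Y^\perp=Y-Y^{\parallel}.$$
As in [1], the distance of $X$ from rank $k$ is measured by
$$\Delta=\Delta(X)=\|X-X_k\|_F/\sigma_k(X).$$

**Problem Formulation.** A feature matrix $\hat F_k=X\hat V_k\in\mathbb R^{n\times k}$ is *$r$-sparse* if $\hat V_k$ has at most $r$ nonzero rows. We want $r$-sparse features whose error $\|Y-\hat F_k\hat F_k^+Y\|_F$ exceeds $\|Y-XW_k^*\|_F$ by as little as possible. In the *target-agnostic* problem, one choice of columns must serve all $Y$. The deterministic algorithm of [1] is of this kind. In the *target-aware* problem, the columns may depend on $Y$.

## 2 Our contributions

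Throughout, put
$$q=\min\{\omega,k\},\qquad \gamma=\sqrt r-\sqrt k,\qquad s=\max\{\gamma,\Delta\},$$
$$\varepsilon=\varepsilon(k,r,\omega,\Delta)=\frac{\Delta}{s}\sqrt{\min\{q,\ s\sqrt k\}} .$$

**Theorem 1** (Deterministic Feature Extraction). *There is a deterministic algorithm that, given only $X$, $k$ and $r>k$, constructs $r$-sparse features $\hat F_k$ such that, for every $\omega\ge1$ and every $Y\in\mathbb R^{n\times\omega}$,*
$$\|Y-\hat F_k\hat F_k^+Y\|_F\le\|Y-XW_k^*\|_F+\varepsilon\,\|Y\|_2 .$$
*It runs in time $T(V_k)+O(ndr+drk^2)$, where $T(V_k)$ is the cost of computing $V_k$.*

Theorem 1 of [1] has $(1+\sqrt{9k/r})\Delta$ in place of $\varepsilon$. The argument behind it gives $\Delta/(1-\sqrt{k/r})$, which implies the stated bound when $r\ge9k/4$. (Section 5.1 shows that the stated bound can fail for $r=k+1$.) Our bound is always smaller than the one that argument gives, since
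$$\varepsilon\le\frac{\sqrt k}{\gamma}\Delta=\frac{\Delta}{1-\sqrt{k/r}}-\Delta .$$
Table 1 compares orders of magnitude. Our running time has $ndr$ where that of [1] has $ndk$, so it is no larger in order when $r=O(k)$.

| | $k<r\le2k$ | $r\ge 2k$ |
|---|---|---|
| [1], deterministic | $k/(r-k)$ | $1$ |
| [1], randomized | not applicable | $\sqrt{k\ln(20k)/r}$, if $r>144k\ln(20k)$ |
| Theorem 1, any number of targets | $\sqrt{k/(r-k)}$ | $\sqrt{k/r}$ |
| Theorem 1, one target | $\sqrt k/(r-k)$ | $1/\sqrt r$ |

Table 1: The factor multiplying $\Delta\|Y\|_2$, up to constants. Theorem 1 improves further when $\Delta>\gamma$.

The algorithm selects a matrix $C$ of at most $r$ columns of $X$ and returns $\hat F_k=P_CF_k$. Let $Q=\hat F_k\hat F_k^+$. The range of $Q$ lies in that of $C$ and contains the columns of $P_CU_k$, so $QU_k=P_CU_k$. Hence
$$Y-QY=(I-Q)Y^{\parallel}+(I-Q)Y^\perp,\qquad (I-Q)Y^{\parallel}=(I-P_C)Y^{\parallel}.\tag{1}$$
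Let $\sin\theta_1\ge\dots\ge\sin\theta_k$ be the singular values of $(I-P_C)U_k$, with $\theta_i\in[0,\pi/2]$, and put
$$\mathcal L_q(C)=\sum_{i\le q}\sin^2\theta_i.$$
The matrix $U_k^{\mathsf T}Y$ has rank at most $q$ and spectral norm at most $\|Y\|_2$. So (1) gives
$$\|Y-QY\|_F\le\|Y^\perp\|_F+\sqrt{\mathcal L_q(C)}\,\|Y\|_2.\tag{2}$$
Theorem 1 therefore reduces to finding one $C$ with $\mathcal L_q(C)\le\varepsilon^2$ for all $q$ at once.

The discussion in [1] asks whether looking at the targets helps. When the targets are known, the error bound depends on $k$ only through $r-k$ and $q$, and it is the squared errors that add. Define $\varepsilon_*\ge0$ by
$$\varepsilon_*^2=\min\Big\{\frac{q\Delta^2}{r-k+1+\Delta^2},\ \sqrt q\,\Delta\Big\}.$$

**Theorem 2** (Target-Aware Feature Extraction). *There is a deterministic polynomial-time algorithm that, given $X$, $Y$, $k$ and $r\ge k$, constructs $r$-sparse features with*
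$$\|Y-\hat F_k\hat F_k^+Y\|_F^2\le\|Y-XW_k^*\|_F^2+\varepsilon_*^2\,\|Y\|_2^2 .$$

Both theorems are optimal, even against regression on all $r$ selected columns. Call $Y$ *realizable* if $\|Y\|_2=1$ and $Y=XW_k^*$. For given $k,r,\omega,\Delta$, define
$$\mathcal A=\sup_X\ \min_C\ \sup_Y\|Y-P_CY\|_F,\qquad \mathcal A_*=\sup_X\ \sup_Y\ \min_C\|Y-P_CY\|_F .$$
Here $X$ ranges over matrices of all sizes with $\sigma_k(X)>\sigma_{k+1}(X)$ and $\Delta(X)\le\Delta$. The matrix $C$ consists of at most $r$ columns of $X$, and $Y$ is realizable with $\omega$ columns.

**Theorem 3** (Optimality). *Let $r>k\ge1$, $\omega\ge1$ and $\Delta>0$.*

*(a) $\varepsilon/10\le\mathcal A\le\varepsilon$.*

*(b) $\mathcal A/\varepsilon\to1$ along any sequence of parameters with $\Delta/\gamma\to0$ in which either $r/k\to\infty$, or $r/k\to\rho\in(1,\infty)$ and $\omega/k\to0$.*

*(c) $\varepsilon_*/15\le\mathcal A_*\le\varepsilon_*$. If $q=1$, then $\mathcal A_*=\varepsilon_*=\Delta/\sqrt{r-k+1+\Delta^2}$.*

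For example, take one target, $r=k+1$ and $\Delta\le\gamma$. The optimal error is $\Theta(\sqrt k\,\Delta)$ in the agnostic problem and $\Theta(\Delta)$ in the aware problem.

## 3 Connections with prior work

The closest results are those of [1] and the follow-up by Boutsidis and Magdon-Ismail [2]. For one target and $0<\eta<1/2$, the latter obtains additional error $(1+\eta)\Delta\|\mathbf y\|_2$ from $\lceil9k/\eta^2\rceil$ columns. Both use the dual-set sparsifier of [3], which derives from the barrier method of Batson, Spielman and Srivastava [4]. They bound the sampled part of $X-X_k$ by its Frobenius norm, and so gain nothing from cancellation between columns.

Kozyrev and Osinsky [5] greedily minimize a single lower barrier to find $r$ rows of $V_k$ whose pseudo-inverse has norm at most $\sqrt d/(\sqrt r-\sqrt{k-1})$. This bounds $\theta_1$ in terms of $\sqrt d\,\|X-X_k\|_2$, which can be far larger than $\|X-X_k\|_F$. Our algorithm is also a greedy single-barrier method, and the Cauchy–Schwarz step in Lemma 5 is adapted from [4]. The new ingredient is to carry $X-X_k$ inside the barrier through Schur complements, so that one choice of column controls two potentials. The score we maximize has the form used in forward selection [6], but it is applied to a matrix that is modified between steps.

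Dimension-free versions of [4] appear in [7, 8]. Applying the deterministic matrix product approximation of Cohen, Nelson and Woodruff [7] to $(XX^{\mathsf T}+\lambda I)^{-1/2}X$ yields $\sin\theta_1=O(\Delta/\sqrt r)$ once $r$ is a sufficiently large multiple of $k$. In that range the order of our upper bound can thus be derived from earlier work, and what we add is the sharp constant and a faster algorithm. That route does not cover $r$ close to $k$. Cai, Xu and Xu [9] bound the spectral error of column selection for a general target by the largest root of an expected polynomial. For the target $U_k$ this controls only $\theta_1$, and the hypothesis of their explicit root estimate (their Theorem 1.3) fails.

Theorem 2 rests on volume sampling and its derandomization [10, 11, 12]. The expected projector in Lemma 6 is known in several forms [13, 14, 15], and the first term of $\varepsilon_*$ follows readily from it. Our contributions to the target-aware problem are the second term and the matching lower bounds. The block matrices in Section 5.1 are variants of standard hard instances for column subset selection [3, 10, 12].

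## 4 Our algorithms

Sections 4.1–4.3 prove Theorem 1, and Section 4.4 proves Theorem 2. If $\Delta=0$, any $k$ independent columns span the range of $U_k$, so assume $\Delta>0$. Write $V=V_k$ and $E=(X-X_k)/\sigma_k(X)$. Then $EV=0$, $U_k^{\mathsf T}E=0$ and $\|E\|_F=\Delta$.

### 4.1 Inflation and elimination

For a positive semidefinite $B\in\mathbb R^{d\times d}$, write
$$B[\mathbf z]=\mathbf z^{\mathsf T}B\mathbf z,\qquad J=BV,\qquad G=V^{\mathsf T}BV.$$
Fix $\delta>0$. If $\delta G\prec I$, the *inflation* of $B$ is
$$B^\uparrow=B+\delta J(I-\delta G)^{-1}J^{\mathsf T}.$$
The *elimination* of index $j$ produces
$$B/j=B-B\mathbf e_j\mathbf e_j^{\mathsf T}B/B_{jj},$$
with $B/j=B$ if $B_{jj}=0$. We also use $B^\circ=B-JG^+J^{\mathsf T}$. Completing the square gives
$$B^\uparrow[\mathbf z]=\max_{\mathbf c\in\mathbb R^k}\Big(B[\mathbf z+V\mathbf c]-\frac{\|\mathbf c\|_2^2}{\delta}\Big),\quad (B/j)[\mathbf z]=\min_{t\in\mathbb R}B[\mathbf z+t\mathbf e_j],\quad B^\circ[\mathbf z]=\min_{\mathbf c\in\mathbb R^k}B[\mathbf z+V\mathbf c].\tag{3}$$
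In particular, all three matrices are positive semidefinite. Direct multiplication gives $B^\uparrow V=J(I-\delta G)^{-1}$.

The *score* of $j$ in $B$ is $\|V^{\mathsf T}B\mathbf e_j\|_2^2/B_{jj}$, or zero if $B_{jj}=0$. Eliminating $j$ lowers $\operatorname{tr}(V^{\mathsf T}BV)$ by exactly the score. It lowers $\operatorname{tr}B$ by at least the score, because $\|B\mathbf e_j\|_2\ge\|V^{\mathsf T}B\mathbf e_j\|_2$.

### 4.2 A structural result for principal angles

Any run of these operations yields a bound on the angles of the eliminated columns.

**Lemma 4** (Angle Certificate). *Let $\phi>0$ and $B_0=E^{\mathsf T}E+(\phi/k)VV^{\mathsf T}$. Let $B_\tau=B_{\tau-1}^\uparrow/j_\tau$ for $\tau=1,\dots,r$, and suppose that all these inflations are defined. Let $C$ consist of columns $j_1,\dots,j_r$ of $X$, and put $\ell=r\delta-k/\phi$. Then $\cot^2\theta_i>\ell$ for all $i$, and*
$$\sum_{i=1}^k\frac1{\cot^2\theta_i-\ell}\le\operatorname{tr}(V^{\mathsf T}B_rV),$$
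*where a zero angle contributes zero.*

*Proof.* Let $\mathbf f$ be orthogonal to the columns of $C$, and set
$$\mathbf a=\Sigma_kU_k^{\mathsf T}\mathbf f/\sigma_k(X),\qquad\mathbf h=(I-U_kU_k^{\mathsf T})\mathbf f,\qquad\mathbf p=X^{\mathsf T}\mathbf f/\sigma_k(X)=V\mathbf a+E^{\mathsf T}\mathbf h .$$
Then $V^{\mathsf T}\mathbf p=\mathbf a$, and $\mathbf p$ vanishes at $j_1,\dots,j_r$. We claim that for $0\le\tau\le r$ and all $\mathbf z$,
$$2\mathbf p^{\mathsf T}\mathbf z-B_\tau[\mathbf z]\le\|\mathbf h\|_2^2-(\tau\delta-k/\phi)\|\mathbf a\|_2^2.\tag{4}$$
For $\tau=0$, add the two inequalities
$$2\mathbf h^{\mathsf T}E\mathbf z-\|E\mathbf z\|_2^2\le\|\mathbf h\|_2^2,\qquad 2\mathbf a^{\mathsf T}V^{\mathsf T}\mathbf z-\tfrac\phi k\|V^{\mathsf T}\mathbf z\|_2^2\le\tfrac k\phi\|\mathbf a\|_2^2 .$$
For the inductive step, take $\mathbf c=\delta\mathbf a$ in the first formula of (3), and put $\mathbf z'=\mathbf z+\delta V\mathbf a$. Since $\mathbf p^{\mathsf T}\mathbf z=\mathbf p^{\mathsf T}\mathbf z'-\delta\|\mathbf a\|_2^2$,
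$$2\mathbf p^{\mathsf T}\mathbf z-B_{\tau-1}^\uparrow[\mathbf z]\le2\mathbf p^{\mathsf T}\mathbf z'-B_{\tau-1}[\mathbf z']-\delta\|\mathbf a\|_2^2 .$$
So (4) holds with $B_{\tau-1}^\uparrow$ in place of $B_\tau$. Adding a multiple of $\mathbf e_{j_\tau}$ to $\mathbf z$ does not change $\mathbf p^{\mathsf T}\mathbf z$, so the second formula of (3) gives (4) for $B_\tau$.

Let $G_r=V^{\mathsf T}B_rV$. Taking $\tau=r$ and $\mathbf z=tV\mathbf a$ in (4), we obtain for every real $t$
$$2t\|\mathbf a\|_2^2-t^2\,\mathbf a^{\mathsf T}G_r\mathbf a\le\|\mathbf h\|_2^2-\ell\|\mathbf a\|_2^2.\tag{5}$$
Fix $i$ with $\theta_i>0$. Let $\mathbf f$ range over the span of the first $i$ left singular vectors of $(I-P_C)U_k$. These vectors are orthogonal to $C$ and satisfy $\|U_k^{\mathsf T}\mathbf f\|_2\ge\sin\theta_i\|\mathbf f\|_2$. Hence $\mathbf a$ ranges over an $i$-dimensional subspace, and
$$\|\mathbf h\|_2\le\cot\theta_i\,\|U_k^{\mathsf T}\mathbf f\|_2\le\cot\theta_i\,\|\mathbf a\|_2.$$
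The right side of (5) is therefore at most $\mu\|\mathbf a\|_2^2$, where $\mu=\cot^2\theta_i-\ell$. A small $t>0$ shows that $\mu>0$. The choice $t=\mu$ then gives $\mathbf a^{\mathsf T}G_r\mathbf a\ge\|\mathbf a\|_2^2/\mu$. By the Courant–Fischer theorem, the $i$-th largest eigenvalue of $G_r$ is at least $1/\mu$. Sum over $i$. ∎

### 4.3 IE-Select: Feature Selection by Inflation and Elimination

| Algorithm: IE-Select |
|---|
| 1: **Input:** $X$, $k$, $r$. **Output:** at most $r$ columns of $X$ in $C$. |
| 2: Compute $V$, $E$, $\Delta$ and $s$. Set $\phi=\sqrt k\,\Delta^2/s$ and $\delta=1/(\Delta^2+\phi)$. |
| 3: Set $B_0=E^{\mathsf T}E+(\phi/k)VV^{\mathsf T}$, stored implicitly. |
| 4: **for** $\tau=1,\dots,r$: let $j_\tau$ have the largest score in $B_{\tau-1}^\uparrow$, and set $B_\tau=B_{\tau-1}^\uparrow/j_\tau$. |
| 5: **Return** columns $j_1,\dots,j_r$ of $X$. |

Table 2: The algorithm behind Theorem 1.

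Inflation raises both $\operatorname{tr}B$ and $\operatorname{tr}G$. The next lemma shows that one greedy elimination cancels both increases.

**Lemma 5.** *Let $B\succeq0$ satisfy $\operatorname{tr}B\le1/\delta$ and $\operatorname{tr}G<1/\delta$. Let $j$ have the largest score in $B^\uparrow$, and put $B'=B^\uparrow/j$. Then $\operatorname{tr}B'\le\operatorname{tr}B$ and $\operatorname{tr}(V^{\mathsf T}B'V)\le\operatorname{tr}G$.*

*Proof.* The inflation is defined because $\delta\operatorname{tr}G<1$. Let $x=\operatorname{tr}B^\uparrow-\operatorname{tr}B$. Since $B^\uparrow-B\succeq0$, inflation raises $\operatorname{tr}G$ by at most $x$. It suffices to show that some score is at least $x$. We may assume $x>0$.

Let $(g_i,\mathbf w_i)$ be orthonormal eigenpairs of $G$, and let $n_i=\|J\mathbf w_i\|_2^2$. If $g_i=0$, then $B[V\mathbf w_i]=0$ and so $n_i=0$. We omit such indices from the sums below. We have
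$$x=\delta\sum_i\frac{n_i}{1-\delta g_i},\qquad\|B^\uparrow V\|_F^2=\sum_i\frac{n_i}{(1-\delta g_i)^2}=\frac x\delta+\delta\sum_i\frac{n_ig_i}{(1-\delta g_i)^2}.$$
Since $B^\circ\succeq0$,
$$\sum_i n_i/g_i=\operatorname{tr}(JG^+J^{\mathsf T})\le\operatorname{tr}B\le1/\delta.$$
The Cauchy–Schwarz inequality now gives
$$\frac{x^2}{\delta^2}\le\Big(\sum_i\frac{n_i}{g_i}\Big)\sum_i\frac{n_ig_i}{(1-\delta g_i)^2}\le\frac1\delta\sum_i\frac{n_ig_i}{(1-\delta g_i)^2}.$$
Consequently
$$\|B^\uparrow V\|_F^2\ge x(1/\delta+x)\ge x\operatorname{tr}B^\uparrow .$$
The average of the scores, with weights proportional to $B^\uparrow_{jj}$, equals $\|B^\uparrow V\|_F^2/\operatorname{tr}B^\uparrow$. This is at least $x$. ∎

**Proof of Theorem 1.** Initially $\operatorname{tr}B_0=\Delta^2+\phi=1/\delta$ and $\operatorname{tr}(V^{\mathsf T}B_0V)=\phi<1/\delta$. By Lemma 5, every step is defined and $\operatorname{tr}(V^{\mathsf T}B_rV)\le\phi$. We apply Lemma 4 in two cases.

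- If $s=\gamma$, then $\delta=\gamma/(\sqrt r\Delta^2)$ and $k/\phi=\gamma\sqrt k/\Delta^2$, so $\ell=\gamma^2/\Delta^2$. Thus $\sin\theta_1\le\tan\theta_1\le\Delta/s$.
- If $s=\Delta$, then $\sin\theta_1\le1=\Delta/s$. Here $\phi^2=k\Delta^2$, so $\ell\ge k\delta-k/\phi=-\phi/(\Delta^2+\phi)>-1$.

In both cases $\ell>-1$, and hence
$$\sum_{i=1}^k\sin^2\theta_i=\sum_{i=1}^k\frac1{\cot^2\theta_i+1}\le\sum_{i=1}^k\frac1{\cot^2\theta_i-\ell}\le\phi .$$
So $\mathcal L_q(C)\le\min\{q\Delta^2/s^2,\phi\}=\varepsilon^2$ for every $q$, and (2) gives the error bound.

For the running time, we store $J=BV$ and an $n\times d$ matrix $\tilde E$ with $B^\circ=\tilde E^{\mathsf T}\tilde E$. Then
$$B=\tilde E^{\mathsf T}\tilde E+JG^+J^{\mathsf T},\qquad G=V^{\mathsf T}J.$$
Initially $\tilde E=E$ and $J=(\phi/k)V$, at cost $T(V_k)+O(ndk)$. From this representation, the diagonal of $B$, all the scores and any one column of $B$ can be computed in $O(nd+dk^2)$ operations.

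Inflation replaces $J$ by $J(I-\delta G)^{-1}$ and leaves $B^\circ$ unchanged. Indeed, $B^\uparrow\succeq B$, and the two quadratic forms agree on the kernel of $J^{\mathsf T}$. That kernel contains the minimizing vectors $\mathbf z+V\mathbf c$ in the third formula of (3).

Elimination of $j$ changes $J$ by a rank-one term computed from $B\mathbf e_j$. Exchanging the two minima in (3) shows that it replaces $\tilde E$ by $(I-P_{\tilde E\mathbf e_j})\tilde E$.

Each iteration therefore costs $O(nd+dk^2)$. Forming $\hat F_k=CC^+F_k$ costs $O(ndr)$. ∎

### 4.4 VS-Select: Target-Aware Feature Selection

Write $A_S$ for the columns of $A$ indexed by $S$. A *volume sample* of size $m\le\operatorname{rank}(A)$ is an $m$-set $S$ drawn with probability proportional to $\det(A_S^{\mathsf T}A_S)$.

**Lemma 6** (cf. [13, 14, 15]). *Let $(\lambda_i,\mathbf u_i)_{i\le n}$ be orthonormal eigenpairs of $AA^{\mathsf T}$. Let $S$ be a volume sample of size $m$. Let $R\subseteq\{1,\dots,n\}$ be an $m$-set drawn with probability proportional to $\prod_{i\in R}\lambda_i$. Then*
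$$\mathbb E[I-P_{A_S}]=\sum_i\Pr[i\notin R]\,\mathbf u_i\mathbf u_i^{\mathsf T}.$$

*Proof.* Let $\chi_m(M)$ be the sum of the principal $m\times m$ minors of $M$. It depends only on the nonzero eigenvalues of $M$. For any $\mathbf y$, the product $\det(A_S^{\mathsf T}A_S)\|(I-P_{A_S})\mathbf y\|_2^2$ is the Gram determinant of $[A_S,\mathbf y]$. Its sum over all $m$-sets $S$ is
$$\chi_{m+1}(AA^{\mathsf T}+\mathbf y\mathbf y^{\mathsf T})-\chi_{m+1}(AA^{\mathsf T})=\sum_i(\mathbf u_i^{\mathsf T}\mathbf y)^2\sum_{|R|=m,\ i\notin R}\ \prod_{j\in R}\lambda_j ,$$
as one sees by expanding the minors in the basis $(\mathbf u_i)$. Divide by $\sum_S\det(A_S^{\mathsf T}A_S)=\chi_m(AA^{\mathsf T})$. ∎

**Proof of Theorem 2.** If $\operatorname{rank}(X)\le r$, select a column basis, which gives $\hat F_k=F_k$. Otherwise define
$$\Psi(C)=\big\langle(I-P_C)Y^{\parallel},\ Y^{\parallel}+2Y^\perp\big\rangle .$$
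Expanding (1) gives $\|Y-QY\|_F^2\le\|Y^\perp\|_F^2+\Psi(C)$.

Let $C=X_S$ for a volume sample $S$ of size $r$. Apply Lemma 6 with $\lambda_i=\sigma_i(X)^2$, and put $\pi_i=\Pr[i\notin R]$. The term involving $Y^\perp$ has mean zero, so
$$\mathbb E\Psi=\sum_{i\le k}\pi_i\|Y^{\mathsf T}\mathbf u_i\|_2^2.$$
The $k$ numbers $\|Y^{\mathsf T}\mathbf u_i\|_2^2$ are each at most $\|Y\|_2^2$, and their sum is at most $q\|Y\|_2^2$. Thus $\mathbb E\Psi\le z\|Y\|_2^2$, where $z=\sum_{i\in H}\pi_i$ and $H\subseteq\{1,\dots,k\}$ holds the $q$ indices with the largest $\pi_i$.

Let $Z=|H\setminus R|$, so that $\mathbb EZ=z$. The set $R$ contains at least $r-k+Z$ indices $j>k$. For such a $j$ and for $i\in H\setminus R$, let $R'=(R\setminus\{j\})\cup\{i\}$. The map $(R,i,j)\mapsto(R',i,j)$ is injective. Also $\Pr[R]=\Pr[R']\lambda_j/\lambda_i$, with $i\in H\cap R'$. Summing over all triples and using $\sum_{j>k}\lambda_j/\lambda_i\le\Delta^2$, we get
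$$\mathbb E[Z(r-k+Z)]\le\Delta^2\,\mathbb E|H\cap R|=\Delta^2(q-z).$$
Since $Z$ is an integer, $\mathbb EZ^2\ge\max\{z,z^2\}$. Hence $z(r-k+1+\Delta^2)\le q\Delta^2$ and $z^2\le q\Delta^2$. That is, $z\le\varepsilon_*^2$.

VS-Select derandomizes this by conditional expectations, as in [11, 12]. Let $T$ index at most $r$ independent columns, and put $A=(I-P_{X_T})X$. Given $T\subseteq S$, the set $S\setminus T$ is a volume sample of size $r-|T|$ from $A$, and $P_{X_S}=P_{X_T}+P_{A_{S\setminus T}}$. As $\Psi$ is affine in $P_C$, Lemma 6 evaluates $\psi(T)=\mathbb E[\Psi\mid T\subseteq S]$ from one SVD of $A$.

For $|T|<r$, the value $\psi(T)$ is a convex combination of the values $\psi(T\cup\{j\})$, $j\notin T$, with weights $\Pr[j\in S\mid T\subseteq S]/(r-|T|)$. Start from $T=\emptyset$, and repeatedly add the independent column that minimizes $\psi$. After $O(rd)$ evaluations we reach $r$ columns with $\Psi(C)\le\psi(\emptyset)\le\varepsilon_*^2\|Y\|_2^2$. ∎

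## 5 Lower bounds

We now prove Theorem 3. Its upper bounds follow from Theorems 1 and 2, because $\varepsilon$ and $\varepsilon_*$ are nondecreasing in $\Delta$. For the lower bounds we may assume that $C$ has exactly $r$ columns, since adding columns cannot increase the error.

Given $C$, multiply $U_k$ by the first $q$ right singular vectors of $(I-P_C)U_k$, and pad with zero columns. This gives a realizable $Y$ with $\|Y-P_CY\|_F^2=\mathcal L_q(C)$. For (a) and (b) it is therefore enough to bound $\mathcal L_q(C)$ from below for every $C$.

**Lemma 7.** *Let $V\in\mathbb R^{d\times k}$ have orthonormal columns, let $0<\beta<1$, and let*
$$X=VV^{\mathsf T}+\sqrt\beta\,(I-VV^{\mathsf T}).$$
*Then $\Delta(X)^2=\beta(d-k)$. Let $V_{(S)}$ consist of the rows of $V$ indexed by $S$, and let $\alpha_1\le\dots\le\alpha_k$ be the eigenvalues of $V_{(S)}^{\mathsf T}V_{(S)}$. For $C=X_S$,*
$$\sin^2\theta_i=\frac{\beta(1-\alpha_i)}{\beta(1-\alpha_i)+\alpha_i}.$$

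*Proof.* The singular values of $X$ are $1$, with multiplicity $k$, and $\sqrt\beta$. We may take $U_k=V$. We have $C^{\mathsf T}V=V_{(S)}$ and $C^{\mathsf T}C=\beta I+(1-\beta)V_{(S)}V_{(S)}^{\mathsf T}$. So $V^{\mathsf T}P_CV$ has eigenvalues $\cos^2\theta_i=\alpha_i/(\beta+(1-\beta)\alpha_i)$. ∎

In Sections 5.1 and 5.2 we always take $\beta=\Delta^2/(d-k)$.

### 5.1 Target-agnostic selection: part (a)

*First construction.* Let $d=kN$ with $N$ large. Let $V$ be block diagonal with $k$ blocks, each the constant unit vector in $\mathbb R^N$. If $S$ meets the blocks in $m_1\le\dots\le m_k$ indices, then $\alpha_i=m_i/N$. As $N\to\infty$, we get $\sin^2\theta_i\to\Delta^2/(\Delta^2+km_i)$, uniformly in $S$. The average of $m_1,\dots,m_q$ is at most $r/k$, so convexity gives
$$\mathcal A^2\ge\frac{q\Delta^2}{\Delta^2+r}.\tag{6}$$
If $s\ge\sqrt k/7$, then $\sqrt r=\gamma+\sqrt k\le8s$, and (6) gives $\mathcal A^2\ge q\Delta^2/(65s^2)\ge\varepsilon^2/65$.

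*Second construction.* Suppose $s<\sqrt k/7$. Then
$$1\le r-k=\gamma(2\sqrt k+\gamma)\le\tfrac{15}7s\sqrt k.$$
Put $h=\lceil s\sqrt k\rceil$ and $m=r-k+2h-1$, so that
$$s\sqrt k\le m\le2(r-k)+2s\sqrt k<7s\sqrt k<k .$$
Split $k$ into $m$ integer parts, each at least $\lfloor k/m\rfloor\ge k/(2m)$. Let $V$ be block diagonal, where the block for a part $b$ is an orthonormal basis of the zero-sum vectors in $\mathbb R^{b+1}$. Then $d=k+m$ and $\beta=\Delta^2/m\le s/\sqrt k<1$.

Every $r$-set $S$ omits $2h-1$ indices. Consider a block that loses $\nu\ge1$ of its $b+1$ rows.

- If $\nu=1$, the block contributes the eigenvalue $\alpha=1/(b+1)$, and hence an angle with $\tan^2\theta=\beta b$.
- If $\nu\ge2$, the block contributes at least $\nu-1$ zero eigenvalues, and hence that many right angles.

In either case the block gives at least $\nu/2$ angles with
$$\tan^2\theta\ge\frac{k\Delta^2}{2m^2}\ge\frac{\Delta^2}{98s^2}.$$
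There are thus at least $h$ such angles in total. Since $\Delta\le s$, each has $\sin^2\theta\ge\Delta^2/(99s^2)$. Therefore
$$\mathcal L_q(C)\ge\min\{q,h\}\frac{\Delta^2}{99s^2}\ge\frac{\varepsilon^2}{99}.$$
This proves (a). ∎

*Remark.* Take $k\ge800$, $r=k+1$, $\Delta\le\gamma$ and $Y=U_k$ in the second construction. Then $\varepsilon^2=\sqrt k\Delta^2/\gamma>2k\Delta^2$. Every choice of $r$ columns leaves error above $4\Delta$, while PCA regression has error zero. So the factor $1+\sqrt{9k/r}$ in [1] needs a restriction on $r$.

### 5.2 The leading constant: part (b)

Since $\varepsilon^2\le q\Delta^2/\gamma^2$, it suffices to show that $\mathcal A^2\ge(1-o(1))q\Delta^2/\gamma^2$. If $r/k\to\infty$, this follows from (6).

Now let $r/k\to\rho\in(1,\infty)$ and $\omega/k\to0$, so that $k\to\infty$. Fix $\zeta\in(0,1)$, and put $d=k^2$ and $a=(1+\zeta)\gamma$. Let $\Gamma\in\mathbb R^{d\times k}$ have independent standard Gaussian entries. For an $r$-set $S$ of rows, define
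$$f_S=\sum_{i=1}^k\max\{a-\sigma_i(\Gamma_{(S)}),0\}.$$
By the Marchenko–Pastur theorem [16], the empirical law of the numbers $\sigma_i(\Gamma_{(S)})/\sqrt k$ converges to a law with positive density on $(\sqrt\rho-1,\sqrt\rho+1)$. Hence $\mathbb Ef_S\ge2ck^{3/2}$ for large $k$, where $c=c(\rho,\zeta)>0$.

The vector of singular values is a $1$-Lipschitz function of the matrix in the Frobenius norm, so $f_S$ is $\sqrt k$-Lipschitz. Gaussian concentration gives
$$\Pr[f_S<ck^{3/2}]\le e^{-c^2k^2/2}.$$
There are at most $d^r=e^{O(k\log k)}$ sets $S$. Moreover, $\Pr[\sigma_k(\Gamma)<\sqrt d-\sqrt k-u]\le e^{-u^2/2}$ for $u>0$ [17]. So for large $k$ there is a $\Gamma$ with $\sigma_k(\Gamma)\ge(1-\zeta)\sqrt d$ and $f_S\ge ck^{3/2}$ for all $S$.

Each term of $f_S$ is at most $a=O(\sqrt k)$. So every $\Gamma_{(S)}$ has $\Omega(k)$ singular values below $a$, which for large $k$ is at least $q$ of them. Apply Lemma 7 to $V=\Gamma(\Gamma^{\mathsf T}\Gamma)^{-1/2}$, noting that $\beta\to0$. For every $S$ we have $\alpha_q\le a^2/((1-\zeta)^2d)=o(1)$, and so
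$$\cot^2\theta_q=\frac{\alpha_q}{\beta(1-\alpha_q)}\le(1+o(1))\Big(\frac{1+\zeta}{1-\zeta}\Big)^2\frac{\gamma^2}{\Delta^2}.$$
Now use $\mathcal L_q(C)\ge q/(1+\cot^2\theta_q)$ and $\gamma/\Delta\to\infty$, and then let $\zeta\to0$. ∎

### 5.3 Target-aware selection: part (c)

We start from an instance with rank parameter $q$ and add $p=k-q$ columns that are costly to leave out.

Let $X_0=V_0V_0^{\mathsf T}+E_0$ be a matrix as in Lemma 7, where $V_0$ has $q$ columns and $\Delta(X_0)=\Delta_0<\Delta$. Let $D\in\mathbb R^{p\times q}$ be a Vandermonde matrix with distinct nodes, so that any $\nu$ of its rows have rank $\min\{\nu,q\}$. For large $M$, put
$$X=\begin{pmatrix}X_0&0\\MDV_0^{\mathsf T}&M^2I_p\end{pmatrix},\qquad Y=\begin{pmatrix}V_0\\0\end{pmatrix},$$
padding $Y$ with zero columns if $\omega>q$. (If $p=0$, then $X=X_0$.) With $\bar V=\operatorname{diag}(V_0,I_p)$,
$$X=\bar VK\bar V^{\mathsf T}+\operatorname{diag}(E_0,0),\qquad K=\begin{pmatrix}I&0\\MD&M^2I\end{pmatrix},\qquad K^{-1}=\begin{pmatrix}I&0\\-D/M&I/M^2\end{pmatrix}.$$
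The second summand of $X$ has spectral norm below $1$, and its row and column spaces are orthogonal to $\bar V$. Also $\sigma_k(K)\to1$ as $M\to\infty$. So for large $M$ we have $X_k=\bar VK\bar V^{\mathsf T}$, $\sigma_k(X)>\sigma_{k+1}(X)$ and $\Delta(X)\le\Delta$, and $Y$ is realizable.

Suppose $C$ omits $\nu$ of the last $p$ columns. It then uses $r-k+q+\nu$ of the others. Let $C_0$ be the corresponding columns of $X_0$. We have two lower bounds:
$$\|Y-P_CY\|_F^2\ge\|V_0-P_{C_0}V_0\|_F^2=\mathcal L_q(C_0),\tag{7}$$
$$\|Y-P_CY\|_F^2\ge\min\{\nu,q\}-o(1)\qquad(M\to\infty).\tag{8}$$
For (7), discard the last $p$ rows.

For (8), let $W_0$ be the regression weights on the first group of columns, and put $L=V_0^{\mathsf T}W_0$. Let $D'$ consist of the $\nu$ rows of $D$ that belong to the omitted columns. The component of the residual along $V_0$ is $I-L$, and the residual in those $\nu$ rows is $-MD'L$. The squared error is therefore at least
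$$\min_L\big(\|I-L\|_F^2+M^2\|D'L\|_F^2\big)=\sum_i\frac{M^2\sigma_i(D')^2}{1+M^2\sigma_i(D')^2}.$$
This tends to $\operatorname{rank}(D')=\min\{\nu,q\}$, uniformly over the finitely many choices of $D'$.

*The case $q=1$.* Take $X_0$ from the first construction of Section 5.1. If $\nu\ge1$, the bound (8) tends to $1$. If $\nu=0$, then $C_0$ has $r-k+1$ columns, and the bound (7) tends to $\Delta_0^2/(\Delta_0^2+r-k+1)$ as $N\to\infty$. Let $M\to\infty$, then $N\to\infty$, then $\Delta_0\to\Delta$. This gives $\mathcal A_*^2\ge\Delta^2/(r-k+1+\Delta^2)\ge\varepsilon_*^2$, matching the upper bound.

*General $q$.* Put $z=\varepsilon_*^2\le q$, $t=r-k+1$ and $r_0=q+t+\lfloor z\rfloor$. Section 5.1 provides an $X_0$ for which every set $C_0$ of at most $r_0$ columns has
$$\mathcal L_q(C_0)\ge\varepsilon(q,r_0,q,\Delta_0)^2/99.$$
If $\nu\ge z$, we use (8). Otherwise $C_0$ has at most $r_0$ columns, and we use (7). Letting $M\to\infty$ and then $\Delta_0\to\Delta$, we find
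$$\mathcal A_*^2\ge\min\{z,\ \varepsilon_0^2/99\},\qquad\varepsilon_0=\varepsilon(q,r_0,q,\Delta).$$
Let $\gamma_0=\sqrt{r_0}-\sqrt q$. If $\Delta\ge\gamma_0$, then $\varepsilon_0^2=\min\{q,\sqrt q\Delta\}\ge z$. If $\Delta<\gamma_0$, then
$$\varepsilon_0^2=\frac{q\Delta^2}{\max\{\gamma_0^2,\gamma_0\sqrt q\}}\ge\frac{q\Delta^2}{r_0-q}\ge\frac{q\Delta^2}{t+z}\ge\frac z2 .$$
Here we used $r_0-q=\gamma_0^2+2\gamma_0\sqrt q$, together with $zt\le q\Delta^2$ and $z^2\le q\Delta^2$. Thus $\mathcal A_*^2\ge z/198\ge(\varepsilon_*/15)^2$. ∎

## 6 Discussion

In Theorem 1 the features themselves, and not only the selected columns, are independent of the targets. This gives a fixed-design risk bound. If $\mathbf y=\boldsymbol\mu+\boldsymbol\xi$, where $\boldsymbol\xi$ has mean zero and covariance $\sigma^2I$, then
$$\mathbb E\|\hat F_k\hat F_k^+\mathbf y-\boldsymbol\mu\|_2^2\le\Big(\|\boldsymbol\mu-U_kU_k^{\mathsf T}\boldsymbol\mu\|_2+\frac{\Delta\|\boldsymbol\mu\|_2}{\sqrt r-\sqrt k}\Big)^2+k\sigma^2 .$$
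The variance term is the same as for top-$k$ PCA regression.

Our results are worst-case bounds, and we have not evaluated the algorithms experimentally. The best constants remain open outside the cases in Theorem 3(b) and the case $q=1$ of Theorem 3(c), for instance when $\omega$, $k$ and $r$ grow proportionally. It is also open whether the guarantee of Theorem 2 can be obtained in the running time of Theorem 1.

## References

[1] C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Sparse features for PCA-like linear regression. In *Proceedings of NIPS*, 2011.

[2] C. Boutsidis and M. Magdon-Ismail. A note on sparse least-squares regression. *arXiv:1312.7499*, 2013.

[3] C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. In *Proceedings of IEEE FOCS*, 2011.

[4] J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. In *Proceedings of ACM STOC*, 2009.

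[5] I. Kozyrev and A. Osinsky. Subset selection for matrices in spectral norm. *arXiv:2507.20435*, 2025.

[6] J. Altschuler, A. Bhaskara, G. Fu, V. Mirrokni, A. Rostamizadeh, and M. Zadimoghaddam. Greedy column subset selection: new bounds and distributed algorithms. In *Proceedings of ICML*, 2016.

[7] M. B. Cohen, J. Nelson, and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. In *Proceedings of ICALP*, 2016.

[8] A. Chkifa, M. Dolbeault, D. Krieg, and M. Ullrich. Constructive discretization and approximation in reproducing kernel Hilbert spaces. *arXiv:2602.18719*, 2026.

[9] J.-F. Cai, Z. Xu, and Z. Xu. Interlacing polynomial method for matrix approximation via generalized column and row selection. *arXiv:2312.01715*, 2023.

[10] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2, 2006.

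[11] A. Deshpande and L. Rademacher. Efficient volume sampling for row/column subset selection. In *Proceedings of IEEE FOCS*, 2010.

[12] V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. In *Proceedings of ACM-SIAM SODA*, 2012.

[13] A. Belhadji, R. Bardenet, and P. Chainais. Kernel interpolation with continuous volume sampling. In *Proceedings of ICML*, 2020.

[14] M. Dereziński, R. Khanna, and M. W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. In *Proceedings of NeurIPS*, 2020.

[15] M. Dereziński and J. Yang. Solving dense linear systems faster than via preconditioning. In *Proceedings of ACM STOC*, 2024.

[16] V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, 1, 1967.

[17] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.
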